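# A COUNTING PROOF OF OUTRATA'S SENSITIVITY THEOREM FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Abstract. – *For finite-dimensional parametric quasi-variational inequalities with smooth data and convex inequality constraints, Outrata proved that the solution is locally unique, lipschitzian and directionally differentiable, provided the active constraint gradients are linearly independent and the convex hull of certain matrices contains no singular element. We derive this theorem from the classical implicit function theorem and the pigeonhole principle, with no use of nonsmooth analysis or of strong regularity. Of the second hypothesis the proof needs only that the determinants of these matrices have a common nonzero sign.*

Keywords: Quasi-variational inequalities, sensitivity analysis, active sets, pigeonhole principle.

## INTRODUCTION

In a quasi-variational inequality (QVI) the feasible set depends on the unknown. When the data also depend on a parameter, a constraint which is active with a zero multiplier may remain active under some perturbations and become inactive under others. The solution is then in general nonsmooth. Outrata [11, Theorems 2.1 and 2.2] showed that, under a linear independence condition and a nonsingularity condition, it is still locally unique, lipschitzian and directionally differentiable, and he determined the derivative.

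His proof writes the QVI as a fixed-point equation for a projection. It then combines Robinson's stability theory [12, 13], an estimate of a generalized Jacobian [10], and Clarke's implicit and inverse function theorems [1].

The shortest alternative known to us, already indicated in [11], applies Robinson's theory directly to the Karush-Kuhn-Tucker (KKT) system. Written out in full, it has two stages. One first proves that the linearized complementarity problem has a unique, lipschitzian solution for all right-hand sides. A contraction argument then carries this over to the nonlinear problem. Other treatments of such systems rely on degree theory (Kojima [8]), on generalized Jacobians (Jongen, Klatte and Tammer [7]), or on metric regularity and polyhedral geometry (Ioffe [5]).

The present note has two purposes:

(i) to prove both theorems of [11] in full, using no nonsmooth map and no transfer from a linearized problem, and

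(ii) to deduce the corresponding result of [11] for implicit complementarity problems (ICP's).

The idea is as follows. If $p$ constraints are active with zero multipliers, there are $2^p$ ways to guess which of them remain active. Each guess gives a smooth system of equations, whose solution has one of $2^p$ sign patterns. The estimate which proves uniqueness and Lipschitz continuity also shows that different guesses have different patterns. Hence some guess has the feasible pattern, and a solution exists.

The ingredients have earlier sources. For linear complementarity problems with a P-matrix, these sign patterns form the cube orientations of Stickney and Watson [14] (see also [2]). That each pattern occurs exactly once is a basic property of the unique sink orientations of Szabó and Welzl [15], and we borrow the counting idea from there. Habetler and Kostreva [4] used such sign patterns in a pivoting method for nonlinear problems with a P-function. The smooth systems belonging to the possible active sets appear in Jittorntrum's sensitivity analysis [6]. Our determinant condition is of the kind introduced in [8, 12], and its sufficiency can also be derived from Robinson's theory. Our contribution is therefore the proof: the count is made directly on the nonlinear KKT system, so that a single estimate yields existence, uniqueness and Lipschitz continuity.

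Beyond calculus and linear algebra, we use two textbook results. The second is needed even to state Outrata's hypothesis.

IMPLICIT FUNCTION THEOREM: *Let $\Phi$ be $C^1$ near $(x_0,w_0)$, let $\Phi(x_0,w_0)=0$, and let $\nabla_w\Phi(x_0,w_0)$ be square and nonsingular. Then there is a $C^1$ map $w(\cdot)$, defined near $x_0$, with $w(x_0)=w_0$ and $\Phi(x,w(x))=0$.*

MULTIPLIER RULE: *Let $\psi^0,\dots,\psi^s$ be $C^1$ functions, and let $z_0$ minimize $\psi^0$ subject to $\psi^i\le0$, $i=1,\dots,s$. If the gradients of the active constraints at $z_0$ are linearly independent, then $\nabla\psi^0(z_0)+\sum_{i=1}^s\lambda^i\nabla\psi^i(z_0)=0$ for some $\lambda\ge0$ with $\lambda^i\psi^i(z_0)=0$, $i=1,\dots,s$.*

A superscript $i$ selects a component of a vector or a row of a matrix, and $d_K$, $B_K$ consist of the components or rows with indices in $K$. Blocks with an empty index set are omitted. We write $E$ for the identity matrix, $e_i$ for the $i$-th unit vector, and
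$$S'(x_0;h)=\lim_{t\downarrow0}\frac{S(x_0+th)-S(x_0)}{t}.$$

## 1. THE PROBLEM AND AUXILIARY RESULTS

Let $\mathcal A\subset\mathbb R^n$ be open and let $F:\mathcal A\times\mathbb R^m\to\mathbb R^m$ be $C^1$. Let $G=(g^1,\dots,g^s):\mathcal A\times\mathbb R^m\times\mathbb R^m\to\mathbb R^s$ be $C^2$, with each $g^i(x,y,\cdot)$ convex. Put $\Gamma(x,y)=\{z\mid G(x,y,z)\le0\}$. The QVI with parameter $x$ asks for $y$ such that
$$y\in\Gamma(x,y),\qquad \langle F(x,y),z-y\rangle\ge0\quad\text{for all }z\in\Gamma(x,y).\tag{1.1}$$
In [11] this is written equivalently as $H(x,y):=y-\mathrm{Proj}_{\Gamma(x,y)}(y-F(x,y))=0$.

With
$$c(x,y)=-G(x,y,y),\qquad \mathcal L(x,y,\lambda)=F(x,y)+\nabla_zG(x,y,y)^\top\lambda,$$
the KKT system of (1.1) reads
$$\mathcal L(x,y,\lambda)=0,\qquad \lambda^i\ge0,\quad c^i(x,y)\ge0,\quad\lambda^ic^i(x,y)=0\quad(i=1,\dots,s).\tag{1.2}$$

We fix a solution $y_0$ of (1.1) for $x=x_0$. Let $I=\{i\mid c^i(x_0,y_0)=0\}$ and let $I^c$ be its complement. The following assumption is in force from now on.

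(LI) The vectors $\nabla_zg^i(x_0,y_0,y_0)$, $i\in I$, are linearly independent.

PROPOSITION 1.1: *If $(y,\lambda)$ solves (1.2), then $y$ solves (1.1). Conversely, if $(x,y)$ is sufficiently close to $(x_0,y_0)$ and satisfies (1.1), then (1.2) holds with a unique $\lambda$, which depends continuously on such pairs $(x,y)$.*

*Proof*: Given (1.2) and $z\in\Gamma(x,y)$, convexity yields
$$\langle F(x,y),z-y\rangle=-\langle\lambda,\nabla_zG(x,y,y)(z-y)\rangle\ge\langle\lambda,G(x,y,y)-G(x,y,z)\rangle\ge0.$$
Conversely, near $(x_0,y_0)$ we have $c_{I^c}>0$, and $R=\nabla_zG_I(x,y,y)$ has full row rank. A solution $y$ minimizes $\langle F(x,y),\cdot\rangle$ on $\Gamma(x,y)$, so the multiplier rule gives (1.2). Necessarily $\lambda_{I^c}=0$ and $\lambda_I=-(RR^\top)^{-1}RF(x,y)$. $\square$

Let $\lambda_0$ be the multiplier at $(x_0,y_0)$, and put
$$w=(y,\lambda),\qquad w_0=(y_0,\lambda_0),\qquad J=\{i\mid\lambda_0^i>0\},\qquad I_0=I\setminus J,$$
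$$f(x,w)=\big(\mathcal L(x,y,\lambda),\ c_J(x,y),\ \lambda_{I^c}\big).$$
Near $(x_0,w_0)$ we have $\lambda_J>0$ and $c_{I^c}>0$. There, (1.2) is equivalent to
$$f(x,w)=0,\qquad\lambda^i\ge0,\quad c^i(x,y)\ge0,\quad\lambda^ic^i(x,y)=0\quad(i\in I_0).\tag{1.3}$$

To state Outrata's hypothesis, we evaluate all derivatives at the reference point and set
$$A=\nabla_y\mathcal L,\qquad B=\nabla_zG,\qquad C=\nabla_yc=-\nabla_yG-\nabla_zG,\qquad W=E+\sum_i\lambda_0^i\nabla^2_{zz}g^i.$$
For $T\subset I_0$ and $K=J\cup T$, let
$$D(T)=\begin{bmatrix}W&B_K^\top\\-B_K&0\end{bmatrix}.$$
By convexity $W$ is symmetric positive definite, so (LI) gives
$$\det D(T)=\det W\cdot\det(B_KW^{-1}B_K^\top)>0.$$
An $m\times m$ matrix $P(T)$ and a matrix $Q(T)$ are thus uniquely defined by
$$D(T)\begin{bmatrix}P(T)\\-Q(T)\end{bmatrix}=\begin{bmatrix}A\\C_K\end{bmatrix}.\tag{1.4}$$
This is equation (1.10) of [11], where the matrices $P(T)$ are called $P_i^2$. The hypothesis made there is:

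(N) Every matrix in $\operatorname{conv}\{P(T)\mid T\subset I_0\}$ is nonsingular.

A continuous function without zeros on a convex set has constant sign. Hence (N) implies the condition which we shall use:

(O) The numbers $\det P(T)$, $T\subset I_0$, are all positive or all negative.

To each $T\subset I_0$ we attach the smooth system
$$f(x,w)=0,\qquad c^i(x,y)=0\quad(i\in T),\qquad\lambda^i=0\quad(i\in I_0\setminus T).\tag{1.5}$$
It has $m+s$ equations and is satisfied at $(x_0,w_0)$. Let $M(T)$ be its Jacobian with respect to $w$ at that point, ordered as follows. The first $m$ rows are $[A,\ B^\top]$. Row $m+i$ is $[C^i,\ 0]$ if $i\in J\cup T$, and $[0,\ e_i^\top]$ otherwise.

PROPOSITION 1.2: *Under (O), the numbers $\det M(T)$ have a common nonzero sign. Moreover, $d=(v,u)=0$ is the only vector in $\mathbb R^m\times\mathbb R^s$ with*
$$\nabla_wf(x_0,w_0)\,d=0,\qquad u^i\,(C^iv)\le0\quad(i\in I_0).\tag{1.6}$$

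*Proof*: By (1.4),
$$D(T)\begin{bmatrix}P(T)&0\\-Q(T)&E\end{bmatrix}=\begin{bmatrix}A&B_K^\top\\C_K&0\end{bmatrix}.$$
Expanding $\det M(T)$ along the rows $[0,\ e_i^\top]$, $i\notin K$, gives the determinant of the right-hand side. Thus $\det M(T)=\det D(T)\det P(T)$, which proves the first claim.

Let $d$ satisfy (1.6). For each $i\in I_0$ choose $\theta_i\in[0,1]$ with $\theta_iC^iv+(1-\theta_i)u^i=0$, and replace row $m+i$ of $M(\emptyset)$ by $[\theta_iC^i,\ (1-\theta_i)e_i^\top]$. The resulting matrix $M$ satisfies $Md=0$. Since a determinant is linear in each row,
$$\det M=\sum_{T\subset I_0}\Big(\prod_{i\in T}\theta_i\prod_{i\in I_0\setminus T}(1-\theta_i)\Big)\det M(T).$$
This is a convex combination of nonzero numbers of one sign. Hence $\det M\ne0$ and $d=0$. $\square$

*Remark*: The second claim is a form of the classical fact that a P-matrix reverses the sign of no nonzero vector [3], and the determinant expansion is the standard argument for it.

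PROPOSITION 1.3: *Under (O), there are a neighbourhood $U$ of $(x_0,w_0)$ and a constant $\kappa$ with the following property. If $(x,w),(\bar x,\bar w)\in U$ are zeros of $f$ and*
$$(\lambda^i-\bar\lambda^i)\big(c^i(x,y)-c^i(\bar x,\bar y)\big)\le0\quad(i\in I_0),\tag{1.7}$$
*then $\|w-\bar w\|\le\kappa\|x-\bar x\|$.*

*Proof*: Otherwise there are zeros $(x_k,w_k)$ and $(\bar x_k,\bar w_k)$ of $f$, both tending to $(x_0,w_0)$, which satisfy (1.7) and
$$t_k:=\|w_k-\bar w_k\|>k\|x_k-\bar x_k\|.$$
Along a subsequence, $(x_k-\bar x_k,\,w_k-\bar w_k)/t_k\to(0,d)$ with $\|d\|=1$. For any $C^1$ map $\Phi$, the mean value theorem, applied to each component, gives
$$\frac{\Phi(x_k,w_k)-\Phi(\bar x_k,\bar w_k)}{t_k}\to\nabla_w\Phi(x_0,w_0)\,d.$$
Apply this to $f$, and to both factors of (1.7) after division by $t_k^2$. It follows that $d$ satisfies (1.6), contrary to Proposition 1.2. $\square$

## 2. THE SOLUTION MAP AND ITS DIRECTIONAL DERIVATIVE

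THEOREM 2.1: *Assume (LI) and (O); the latter holds in particular under (N). Then there are an open ball $\mathcal O$ centred at $x_0$, an open neighbourhood $V$ of $y_0$, and a lipschitzian map $(S,\Lambda):\mathcal O\to V\times\mathbb R^s$ with value $(y_0,\lambda_0)$ at $x_0$, such that for every $x\in\mathcal O$:*

(a) *$(S(x),\Lambda(x))$ solves (1.2);*

(b) *$S(x)$ is the unique solution of (1.1) in $V$.*

*Furthermore, $S$ is the only continuous map on $\mathcal O$ which takes the value $y_0$ at $x_0$ and solves (1.1) for every $x\in\mathcal O$.*

*Proof*: Take $U$ from Proposition 1.3, so small that (1.2) and (1.3) are equivalent in $U$.

*Uniqueness and Lipschitz continuity.* For two solutions of (1.3) in $U$, the product in (1.7) equals
$$-\lambda^ic^i(\bar x,\bar y)-\bar\lambda^ic^i(x,y)\le0.$$
By Proposition 1.3, each $x$ therefore admits at most one solution $w$ with $(x,w)\in U$, and this solution is $\kappa$-lipschitzian in $x$ on the set where it exists.

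*Existence.* Each $M(T)$ is nonsingular. The implicit function theorem gives $C^1$ solutions $w(x;T)$ of the finitely many systems (1.5), with $w(x_0;T)=w_0$. Choose a ball $\mathcal O$ on which all of them are defined and have their graphs in $U$.

Fix $x\in\mathcal O$, and write $\lambda^i(T)$ and $c^i(T)$ for the values of $\lambda^i$ and $c^i$ at $(x,w(x;T))$. Define
$$\sigma(T)=\{i\in T\mid\lambda^i(T)\le0\}\ \cup\ \{i\in I_0\setminus T\mid c^i(T)<0\}.$$
We claim that $\sigma$ is injective. Suppose that $\sigma(T)=\sigma(T')$. For $i\in T\setminus T'$ we have $c^i(T)=\lambda^i(T')=0$ and
$$\lambda^i(T)\le0\iff c^i(T')<0.\tag{2.1}$$
Consequently,
$$\big(\lambda^i(T)-\lambda^i(T')\big)\big(c^i(T)-c^i(T')\big)=-\lambda^i(T)\,c^i(T')\le0.$$
By symmetry, the product on the left is also nonpositive for $i\in T'\setminus T$. For all other $i\in I_0$, one of its factors vanishes. Proposition 1.3 with $\bar x=x$ now gives $w(x;T)=w(x;T')$. An index $i\in T\setminus T'$ would then satisfy $\lambda^i(T)=c^i(T')=0$, which violates (2.1). So $T\subset T'$, and by symmetry $T=T'$.

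Thus $\sigma$ is an injection of the finite family of subsets of $I_0$ into itself, and hence a bijection. In particular $\sigma(T)=\emptyset$ for some $T$. For this $T$, the point $w(x;T)$ solves (1.3), and we denote it by $(S(x),\Lambda(x))$.

*Return to the QVI.* By Proposition 1.1, $S(x)$ solves (1.1). The same proposition lets us choose $V$ and shrink $\mathcal O$ so that each solution $y\in V$ for $x\in\mathcal O$ has a multiplier with $(x,y,\lambda)\in U$. This forces $y=S(x)$. Shrinking $\mathcal O$ once more gives $S(\mathcal O)\subset V$, and (b) follows.

Finally, let $\tilde S$ be a continuous solution map on $\mathcal O$ with $\tilde S(x_0)=y_0$. By (b), the set $\{x\mid\tilde S(x)=S(x)\}$ equals $\tilde S^{-1}(V)$. It is therefore nonempty, closed and open in $\mathcal O$, so it is the whole ball. $\square$

EXAMPLE 2.1: The count can be followed in Example 2.1 of [11]. There $x_0=1$, $y_0=(10,5)$,
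$$F(x,y)=\begin{bmatrix}-\frac{100}3x+2y^1+\frac83y^2\\[2pt]-\frac{45}2x+\frac54y^1+2y^2\end{bmatrix},\qquad G(x,y,z)=\begin{bmatrix}z^1+y^2-15\\z^2+y^1-20\end{bmatrix},$$
and $I=I_0=\{1\}$. The two systems (1.5) give
$$\begin{aligned}T=\emptyset:&\quad y=(10x,\,5x),&c^1&=15(1-x),\\T=\{1\}:&\quad y=(40-30x,\,30x-25),&\lambda^1&=\tfrac{40}3(x-1).\end{aligned}$$
For $x\le1$ the map $\sigma$ is the identity, and $S$ follows the first line. For $x>1$ it interchanges the two sets, and $S$ follows the second.

We come to the derivative. As in [11], where the idea is attributed to Kummer [9], we examine cluster points of difference quotients. Their uniqueness is now immediate from Proposition 1.2.

THEOREM 2.2: *Assume (LI) and (O), and let $h\in\mathbb R^n$. With all derivatives taken at the reference point, write*
$$r(v)=\nabla_xc\,h+Cv=-\nabla_xG\,h-(\nabla_yG+\nabla_zG)\,v.$$
*Then the system*
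$$\begin{gathered}\nabla_y\mathcal L\,v+(\nabla_zG)^\top u=-\nabla_x\mathcal L\,h,\qquad r_J(v)=0,\qquad u_{I^c}=0,\\u^i\ge0,\quad r^i(v)\ge0,\quad u^ir^i(v)=0\quad(i\in I_0)\end{gathered}\tag{2.2}$$
*has exactly one solution $(v,u)$. The maps $S$ and $\Lambda$ are directionally differentiable at $x_0$, with $S'(x_0;h)=v$ and $\Lambda'(x_0;h)=u$.*

*Proof*: The first line of (2.2) says that $\nabla_xf\,h+\nabla_wf\,(v,u)=0$. For two solutions $(v,u)$, $(\bar v,\bar u)$ and $i\in I_0$, the second line gives
$$(u^i-\bar u^i)\,C^i(v-\bar v)=-u^ir^i(\bar v)-\bar u^ir^i(v)\le0.$$
Their difference thus satisfies (1.6) and is zero.

Put $w(x)=(S(x),\Lambda(x))$. By Theorem 2.1, the quotient $(w(x_0+th)-w_0)/t$ is bounded as $t\downarrow0$. Let $(v,u)$ be its limit along some sequence $t_k\downarrow0$. The functions $f$, $\lambda^i$ and $c^i$ $(i\in I_0)$ all vanish at $(x_0,w_0)$. Write (1.3) at $(x_0+t_kh,\,w(x_0+t_kh))$, and divide the products by $t_k^2$ and the other relations by $t_k$. In the limit we obtain (2.2).

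Hence (2.2) is solvable, and its solution is the only cluster point of the bounded quotient. The quotient therefore converges to it. $\square$

System (2.2) is system (2.4) of [11], so both of Outrata's theorems are proved. The next example shows that (O) is strictly weaker than (N).

EXAMPLE 2.2: Let $m=n=s=2$, $x_0=y_0=0$, and
$$F(x,y)=Ay-x,\qquad A=\begin{bmatrix}-1&3\\0&-1\end{bmatrix},\qquad G(x,y,z)=\begin{bmatrix}z^2-z^1\\z^1-2z^2\end{bmatrix}.$$
Then (LI) holds, $\lambda_0=0$ and $I_0=\{1,2\}$. Equation (1.4) gives $P(T)=\Pi A+E-\Pi$, where $\Pi$ is the orthogonal projector onto $\ker B_T$. For $T=\emptyset,\{1\},\{2\},\{1,2\}$ the determinants are $1,\frac12,\frac15,1$, so (O) holds. Condition (N) fails, because the midpoint of $P(\emptyset)=A$ and $P(\{1,2\})=E$ is singular.

## 3. THE CASE OF IMPLICIT COMPLEMENTARITY

Let $s=m$ and $G(x,y,z)=\varphi(x,y)-z$ with $\varphi$ of class $C^2$. Then (LI) holds automatically, $c=y-\varphi$ and $\mathcal L=F-\lambda$. Eliminating $\lambda$ from (1.2) leaves the ICP
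$$\min\{F(x,y),\ y-\varphi(x,y)\}=0\quad\text{(componentwise)}.\tag{3.1}$$
At the reference solution, $J$ is the set of indices with $F^i>0$, $I^c$ is the set with $c^i>0$, and $I_0$ is the set with $F^i=c^i=0$.

Since $W=E$ and $B=-E$, equation (1.4) gives
$$P(T)^i=\begin{cases}e_i^\top-\nabla_y\varphi^i(x_0,y_0)&\text{if }i\in J\cup T,\\\nabla_yF^i(x_0,y_0)&\text{otherwise.}\end{cases}\tag{3.2}$$
Up to indexing, these are the matrices $P_i^2$ of [11, (3.2)]. The following statement therefore contains Proposition 3.1 of [11].

PROPOSITION 3.1: *Suppose that the determinants of the matrices (3.2) have a common nonzero sign. Then, near $(x_0,y_0)$, the solutions of (3.1) form the graph of a lipschitzian map $S$, which is directionally differentiable at $x_0$. The vector $v=S'(x_0;h)$ is the unique solution of*
$$u_{I^c}=0,\qquad r_J=0,\qquad\min\{u_{I_0},r_{I_0}\}=0,$$
*where $u=\nabla_xF\,h+\nabla_yF\,v$ and $r=v-\nabla_x\varphi\,h-\nabla_y\varphi\,v$.*

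*Proof*: Apply Theorems 2.1 and 2.2. The first equation of (2.2) is the stated formula for $u$, and the remaining relations form the displayed system. $\square$

## CONCLUSION

Under (LI) and (O), the local behaviour of the QVI follows from one fact of linear algebra, Proposition 1.2. Compactness turns it into a Lipschitz estimate, and counting turns that estimate into existence. The solvability of the linearized problem, from which the approach through strong regularity starts, comes out at the end as a consequence.

The proof also exhibits $S$ as a continuous selection of at most $2^{|I_0|}$ maps of class $C^1$, each defined by an ordinary system of equations. It depends on (LI) for the construction of these maps, and it does not cover linearly dependent active constraints.
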